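# The Price of Stationary Iterates in Non-smooth Non-convex Optimization with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly scaled SGD with momentum finds a $(c,\epsilon)$-stationary point of a Lipschitz loss in $O(\epsilon^{-7/2})$ steps, which is optimal. The point it returns is a moving average of its iterates. We show that the iterates themselves cannot be made equally good. Every randomized algorithm needs $\Omega(\epsilon^{-15/4})$ queries to make its query points $(c,\epsilon)$-stationary in mean square, *even with exact gradients and function values*. More generally, accuracy $\epsilon$ at the output together with root-mean-square accuracy $\tau\ge\epsilon$ at the queries costs $\Theta(\epsilon^{-7/2}+\epsilon^{-7/4}\tau^{-2})$ queries. The lower bound comes from a general conversion of smooth hard instances into Lipschitz ones, on which a nearly stationary query reveals very little. The upper bound adds a second momentum buffer and also holds for stochastic gradients.

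## 1 Introduction

Neural networks are trained by first-order methods on losses that are neither convex nor smooth. Training often maintains two copies of the model: the iterate, where gradients are computed, and a moving average, which is deployed. This paper asks how much must be lost by using the first copy in place of the second.

Formally, we wish to minimize $F:\mathbb R^d\to\mathbb R$ from gradient queries at points $x_1,\dots,x_N$. For smooth $F$, the classical guarantees bound $\sum_t\mathbb E\|\nabla F(x_t)\|^2$, and so they concern the query points themselves. This sum is $O(\sqrt N)$ for SGD (Ghadimi and Lan, 2013) and $O(1)$ for gradient descent with exact gradients.

For merely Lipschitz $F$, small gradients cannot be found efficiently (Kornowski and Shamir, 2022). One instead asks for a small average of nearby gradients (J. Zhang et al., 2020). Cutkosky et al. (2023) obtained the optimal stochastic rate for this task. Zhang and Cutkosky (2024) then introduced $(c,\epsilon)$-stationarity and showed that SGD with momentum (SGDM) attains the optimal rate $O(c^{1/2}\epsilon^{-7/2})$ once its updates are multiplied by exponential random variables. Their scaling removes the auxiliary query points of earlier methods. However, one auxiliary sequence remains, because their guarantee is for a moving average. Averaged outputs also appear in the later analyses of Adam and schedule-free SGD (Ahn and Cutkosky, 2024; Ahn et al., 2025).

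The lower bound of Zhang and Cutkosky uses a smooth function and relies on gradient noise. Kornowski (2026) recently proved that $\Omega(c^{1/2}\epsilon^{-7/2})$ also holds with exact gradients, for zero-respecting algorithms. These bounds concern finding a single good point. They leave open whether a better algorithm could attain the same rate along its own trajectory, particularly when there is no noise to average out.

### 1.1 Our Contribution

We determine the trade-off between the stationarity of the output and that of the queries, up to absolute constants. The lower bound holds for all randomized algorithms with an exact oracle. The upper bound allows noise as large as the Lipschitz constant.

The main tool is a conversion that hides each coordinate of a smooth chain behind many *decoy* coordinates. The decoys barely affect the function value, but they absorb the gradient. A query with stationarity measure $g$ exposes only $O(g^2/\epsilon^2)$ of them. Progress must therefore be paid for with non-stationary queries.

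To summarize, with the initial gap, the Lipschitz constant and $c$ held fixed:

- Making the queries $(c,\epsilon)$-stationary in mean square takes $\Theta(\epsilon^{-15/4})$ queries, with or without noise.
- If an algorithm's output has the optimal rate $N^{-2/7}$, its queries have worst-case root-mean-square stationarity $\Omega(N^{-1/4})$. A two-buffer variant of randomly scaled SGDM attains both rates in one run.
- If, in addition, its steps are as short in mean square as those of SGDM, even the *mean* stationarity of its queries is $\Omega(N^{-15/56})$. Hence the guarantee of Zhang and Cutkosky becomes false when the average is replaced by the iterate, already for exact gradients.

Several ingredients come from earlier work. Zero-chains and random rotations are used as in Carmon et al. (2020), and Arjevani et al. (2023) slow down a chain with noise. The closest construction is that of Kornowski (2026), who slows down a chain without noise, using blocks of $\epsilon^{-2}$ coordinates and a median with staggered offsets. Such offsets go back to Nemirovski and Yudin (1983). Our conversion adds two properties that a bound beyond $\epsilon^{-7/2}$ calls for: it preserves the nearly linear gradient of the original chain, and its rate of exposure adapts to the query. The chain we convert is a Lipschitz variant of the block chains of Zhou (2026) and H. Zhang et al. (2026), and its length $\epsilon^{-7/4}$ is theirs. A gap between queries and output is also known in bandit convex optimization (Shamir, 2013).

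## 2 Preliminaries

**Notations.** Norms are Euclidean, and $B(x,r)$ is a closed ball. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Soft thresholding is $\mathrm{st}_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$, applied coordinatewise.

**Assumption 2.1.** $F$ is differentiable and $G$-Lipschitz, and $F(x_0)-\inf F\le F^*$, where $x_0=0$.

**Oracles and Algorithms.** The *exact oracle* returns $F(x)$ and $\nabla F(x)$. Our lower bounds hold for any oracle whose answer depends only on $F$ in an arbitrarily small neighborhood of $x$. A *stochastic oracle* returns an estimate of $\nabla F(x)$ that, given the past, is unbiased with variance at most $\sigma^2$.

An $N$-query algorithm chooses $x_1,\dots,x_N$ adaptively, possibly at random, and returns any point $\hat x$. All complexities are worst-case over the dimension.

### 2.1 Non-smooth Optimization

**Definition 2.2** (Zhang and Cutkosky, 2024). A point $x$ is $(c,\epsilon)$-stationary if $\|\nabla F(x)\|_c\le\epsilon$, where
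$$\|\nabla F(x)\|_c=\inf_{y:\ \mathbb Ey=x}\ \|\mathbb E\nabla F(y)\|+c\,\mathbb E\|y-x\|^2 .$$

The centering condition $\mathbb Ey=x$ makes this measure equal to $\|\nabla F(x)\|$ when the Hessian is $2c$-Lipschitz. It is also the reason for averaging, since a cloud of iterates certifies its own mean. The next lemma bounds the cost of being off center.

**Lemma 2.3.** *Under Assumption 2.1, let $L=\sqrt{cG}$.*

1. *If $y=x+p+e$ with $\mathbb Ep=0$ and $\mathbb E\|e\|^2=r^2$, then $\|\nabla F(x)\|_c\le\|\mathbb E\nabla F(y)\|+2c\,\mathbb E\|p\|^2+4Lr$.*
2. $\|\nabla F(x)\|_c^2\le36L\,(F(x)-\inf F)$.

We describe a run by three random quantities,
$$S_1=\sum_{t=1}^N\|\nabla F(x_t)\|_c,\qquad S_2=\sum_{t=1}^N\|\nabla F(x_t)\|_c^2,\qquad Q=\sum_{t=1}^N\|x_t-x_{t-1}\|^2,$$
and a problem by two dimensionless parameters,
$$\mu=F^*c^{1/2}\epsilon^{-3/2},\qquad \kappa=(G/\epsilon)^{1/4}.$$
In this notation, the known optimal complexity of finding one stationary point is $G^2\mu/\epsilon^2$.

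### 2.2 Paper Organization

Section 3 presents the conversion, and Section 4 applies it to obtain the lower bounds. Section 5 gives the matching algorithm. All proofs are in the appendices.

## 3 Smooth-to-non-smooth Conversion

The conversion takes the following kind of function as input.

**Definition 3.1.** Let $T\ge4$ and $\rho\ge1$. A function $f:\mathbb R^T\to\mathbb R$ is an *$(H,\rho)$-chain* if it is Lipschitz and bounded below, $\nabla f$ is $H$-Lipschitz, and:

- **(C1)** For some $\zeta>0$ and every $k$, if $|y_j|\le\zeta$ for all $j\ge k$, then $f(y)=f(y_1,\dots,y_k,0,\dots,0)$.
- **(C2)** $\|\nabla f(y)\|\ge1$ whenever $y_T\le1/2$.
- **(C3)** $\inf_y\langle\nabla f(y),y\rangle>-\infty$.
- **(C4)** $\|\mathbb E\nabla f(y)-\nabla f(\mathbb Ey)\|\le\rho\,\mathbb E\|y-\mathbb Ey\|^2+1/8$ for every square-integrable random $y$.

By (C1), each query to $f$ reveals one new coordinate, however small the gradient is. We now make each coordinate expensive to reveal.

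**The Play Operator.** Fix a small $\theta>0$. Given $a_1,\dots,a_r\in\mathbb R$, define
$$p_1=a_1,\qquad p_i=\operatorname{median}\{a_i-i\theta,\ p_{i-1},\ a_i+i\theta\},\qquad P(a_1,\dots,a_r)=p_r .$$
This is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), with a growing width.

**Lemma 3.2.**

1. *$P$ is continuous and piecewise affine, and $P(0)=0$. Each piece is one input plus a constant of magnitude at most $r\theta$.*
2. $|P-a_r|\le r\theta$.
3. *If $|a_i|\le\theta/2$ for all $i\ge j$, then $P=p_j$.*

Thus the *value* of $P$ always tracks its last input. Its *gradient* cannot reach that input while an unexplored stretch of inputs precedes it.

**Decoy Coordinates.** Let $\Gamma=2^\Lambda\ge\max\{2,\sup\|\nabla f\|\}$, where $\Lambda$ is an integer, and put $W=\Gamma^2$. For each $k\le T$, *link $k$* consists of $W$ decoys $z_{k,1},\dots,z_{k,W}$ followed by one true coordinate $b_k$. Listing the links in order gives $d_0=T(W+1)$ coordinates.

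For each level $\ell\in\{0,\dots,\Lambda\}$, split the decoys of link $k$ into consecutive groups of size $4^\ell$. The *reading* of a group is $\Gamma$ times the mean of its entries. Let $P_{k,\ell}$ be the play operator applied to these readings, in order, followed by $b_k$.

Adding $t$ to $b_k$ and $t/\Gamma$ to each decoy adds $t$ to $P_{k,\ell}$. This direction has norm only $\sqrt2$. Averaging gradients therefore cannot cancel the derivative that the decoys absorb.

**Adaptive Group Sizes.** At level $\ell$ a query exposes about $4^\ell$ decoys, and the gradient is magnified by $\Gamma2^{-\ell}$. To keep the Lipschitz constant $O(\Gamma)$, we choose $2^\ell\approx|\partial_kf|$.

Let $\chi_0,\dots,\chi_\Lambda$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $2^0,\dots,2^\Lambda$. In particular, $\chi_0=1$ on $[0,1]$ and $\chi_\Lambda=1$ on $[\Gamma,\infty)$. With $\hat b=\mathrm{st}_\theta(b)$, define
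$$\phi_k=|\partial_kf(\hat b)|+\frac\Gamma\zeta\max_{j\ge k}|\hat b_j|,\qquad \tilde b_k=\sum_{\ell=0}^\Lambda\chi_\ell(\phi_k)P_{k,\ell},\qquad F_1=f(\tilde b).\tag{1}$$
The second term of $\phi_k$ ensures that at most one nonzero partial derivative of $f$ is magnified at any point.

### 3.1 Complexity Analysis

The final objective is obtained by rotating $F_1$ at random, covering it with a cone far from the origin, and mollifying at a tiny scale.

**Theorem 3.3.** *Let $f$ be an $(H,\rho)$-chain, let $\Gamma$ be as above, and fix $N$. For all sufficiently large $d$ and every $N$-query algorithm with the exact oracle, there is a differentiable $8\Gamma$-Lipschitz $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le f(0)-\inf f+1$ and the following property. With probability at least $0.99$, either $\|\nabla F(\hat x)\|_\rho\ge1/8$, or all of the following hold with $c=\rho$:*
$$S_2\gtrsim T\Gamma^2,\qquad S_1\gtrsim\min\left\{T\Gamma^2,\ \Big(\frac{T^5\Gamma^6}{H^2Q}\Big)^{1/4}\right\},\qquad N\gtrsim\frac{T\Gamma^2}{(1+\sup\|\nabla f\|_\infty)^2}.$$

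The bound on $S_2$ does not depend on $N$, so moving slowly does not reduce it.

## 4 Lower Bounds for Stationary Iterates

Theorem 3.3 charges $\Gamma^2$ for each coordinate, so we want the longest chain that the Lipschitz constant permits.

**Lemma 4.1.** *There is an absolute constant $\rho\ge1$ such that, for all integers $M\ge2$ and $K\ge1$, there is an $(H,\rho)$-chain with $T=M(K+1)$ and*
$$H\lesssim K^2,\qquad \|\nabla f\|\lesssim K^4+\sqrt M,\qquad\|\nabla f\|_\infty\lesssim K^4,\qquad f(0)-\inf f\lesssim M .$$

Taking $M\asymp\mu$, $K\asymp\kappa$ and $\Gamma\asymp G/\epsilon$ gives our main result.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds when $\kappa\ge C$ and $C\le\mu\le G^2/\epsilon^2$. Fix $N$ and let $d$ be sufficiently large. For every $N$-query algorithm with the exact oracle, some $F$ satisfying Assumption 2.1 has this property: with probability at least $0.99$, either $\hat x$ is not $(c,\epsilon)$-stationary, or*
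$$S_2\gtrsim G^2\mu\kappa=\frac{F^*G^{9/4}c^{1/2}}{\epsilon^{7/4}}\qquad\text{and}\qquad S_1\gtrsim\min\left\{\frac{G^2\mu\kappa}{\epsilon},\ \frac{(G\mu\kappa)^{5/4}}{(cQ)^{1/4}}\right\}.$$
*The same statement holds, for another $F$, with the conclusion $N\gtrsim G^2\mu/\epsilon^2$.*

For fixed $F^*,G,c$, the hypotheses hold for all small $\epsilon$. The condition $\mu\le G^2/\epsilon^2$ is the one in Corollary 5.1 of Zhang and Cutkosky (2024). The last conclusion is the rate proved by Kornowski (2026), and we record it only to complete the trade-off.

**Corollary 4.3.** *Fix $F^*,G,c$. Suppose a family of $N$-query algorithms with the exact oracle guarantees $\mathbb E\|\nabla F(\hat x)\|_c=O(N^{-2/7})$, uniformly in $d$ and $F$. Then, in the worst case:*

1. $(\mathbb ES_2/N)^{1/2}=\Omega(N^{-1/4})$.
2. *If the family also guarantees $\mathbb EQ=O(N^{-3/7})$, then $\mathbb ES_1/N=\Omega(N^{-15/56})$.*

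The SGDM of Zhang and Cutkosky (2024, Theorem 4.2) satisfies both hypotheses, as we check in Appendix D.1. Since $15/56<2/7$, a uniformly random iterate of that method does not have the rate of its averaged output. The same is true of any other method with equally short steps.

## 5 Matching the Lower Bound: Two Momentum Buffers

An informal calculation suggests why SGDM should be modified. By Lemma 2.3, $\|\nabla F\|_c$ behaves like the gradient norm of a function with curvature $L=\sqrt{cG}$. At this curvature, learning rate $\eta$ and noise of size $G$ produce oscillations whose squared gradient is about $L\eta G^2$. At the learning rate needed for the optimal output rate, this is $\kappa^2\epsilon^2$. The lower bound asks only for $\kappa\epsilon^2$.

We damp the oscillations with a second, faster buffer. Multiple buffers were proposed by Lucas et al. (2019) and Pagliardini et al. (2025); see also Graldi et al. (2026). Our contribution here is the tuning and the non-smooth guarantee for the iterates.

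> **Algorithm 1.** Input: $n,\epsilon,\alpha,\omega,\eta,\gamma$. Set $m_0=v_0=0$. For $t=1,\dots,n$:
>
> 1. Let $u_{t-1}$ be the projection of $m_{t-1}$ onto $B(0,\epsilon)$, and set $\Delta_t=-\eta u_{t-1}-\gamma v_{t-1}$.
> 2. Set $x_t=x_{t-1}+s_t\Delta_t$, with $s_t\sim\mathrm{Exp}(1)$ drawn independently.
> 3. Query a stochastic gradient $g_t$ at $x_t$.
> 4. Set $m_t=(1-\alpha)m_{t-1}+\alpha g_t$ and $v_t=(1-\omega)v_{t-1}+\omega g_t$.
>
> Draw $t$ uniformly from $\{n/2,\dots,n-1\}$. Return the average $\bar x$ of $x_1,\dots,x_t$ in which $x_i$ has weight proportional to $(1-\alpha)^{t-i}$.

**Theorem 5.1.** *Under Assumption 2.1, suppose $\mu,\kappa\ge1$. Let $B^2=G^2+\sigma^2$ and*
$$\alpha=\frac{\epsilon^2}{B^2},\qquad\omega=\kappa\alpha,\qquad\eta=\frac{\alpha}{\sqrt{c\epsilon}},\qquad\gamma=\frac\eta\kappa,\qquad n=2\lceil\mu/\alpha\rceil .$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\bar x)\|_c\lesssim\epsilon,\qquad\sum_{t=1}^n\mathbb E\|\nabla F(x_t)\|_c^2\lesssim n\kappa\epsilon^2\lesssim B^2\mu\kappa .$$

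For $\sigma\le G$, a single run is therefore optimal both in the number of queries and in $S_2$.

Let $N(\epsilon,\tau)$ be the least $N$ for which, in every dimension, some $N$-query algorithm guarantees both
$$\mathbb P\big(\|\nabla F(\hat x)\|_c\le\epsilon\big)\ge\tfrac12\qquad\text{and}\qquad\mathbb ES_2/N\le\tau^2$$
on every admissible instance. Spending any surplus queries at the averaged point gives the full trade-off.

**Corollary 5.2.** *Fix $F^*,G,c$. For the exact oracle, and also for stochastic oracles with any $\sigma\le G$, all sufficiently small $\epsilon$ and all $\tau\ge\epsilon$ satisfy*
$$N(\epsilon,\tau)\asymp\frac{F^*G^2c^{1/2}}{\epsilon^{7/2}}+\frac{F^*G^{9/4}c^{1/2}}{\epsilon^{7/4}\,\tau^2}.$$
*The least $N$ for which $\mathbb ES_2/N\le\epsilon^2$ can be guaranteed is $\Theta(F^*G^{9/4}c^{1/2}\epsilon^{-15/4})$.*

The proof also produces an output with $\mathbb E\|\nabla F(\hat x)\|_c^2\le\epsilon^2$ after $O(\epsilon^{-7/2})$ expected queries. The separation thus persists when the output and the queries are both measured in mean square.

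## 6 Conclusion

Random scaling removes the auxiliary query points from online-to-non-convex conversion. We showed that removing the averaged output as well costs a factor $\Theta((G/\epsilon)^{1/4})$ in the mean-square criterion. Non-smoothness alone forces this cost, and noise with $\sigma\le G$ adds only a constant factor.

We have not determined the complexity of the first-moment criterion $\mathbb ES_1/N\le\epsilon$. Corollary 4.3 rules out $O(\epsilon^{-7/2})$ only for algorithms with short steps. For unrestricted algorithms, the complexity lies between $\epsilon^{-7/2}$ and $\epsilon^{-29/8}$, where the upper bound follows from Appendix D.3 and Cauchy–Schwarz. We have also made no attempt to minimize the dimension of the hard instances.

## A Proofs in Section 2

**Proof of Lemma 2.3.** (1) Put $q=r\sqrt{c/G}$. If $q=0$, the claim follows from the definition. If $q\ge1$, then $\|\nabla F(x)\|_c\le G\le Lr$.

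Otherwise, let $y'$ equal $y$ with probability $1-q$, and $x-\frac{1-q}{q}\mathbb Ee$ with probability $q$. Then $\mathbb Ey'=x$, and
$$\|\mathbb E\nabla F(y')\|\le\|\mathbb E\nabla F(y)\|+qG,\qquad\mathbb E\|y'-x\|^2\le2\mathbb E\|p\|^2+2r^2+r^2/q .$$
The claim follows from $qG=cr^2/q=Lr$ and $cr^2\le Lr$.

(2) Let $y$ minimize $F(y)+L\|y-x\|^2$. Then $\|\nabla F(y)\|=2L\|y-x\|$ and $L\|y-x\|^2\le F(x)-\inf F$. Part 1 with $p=0$ gives $\|\nabla F(x)\|_c\le6L\|y-x\|$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.2

Each $p_i$ is one of the three arguments of its median and lies within $i\theta$ of $a_i$. This gives parts 1 and 2. In part 3, $|p_j|\le(j+\frac12)\theta$. For every $i>j$, the interval $[a_i-i\theta,a_i+i\theta]$ contains all numbers of that magnitude, so $p_i=p_{i-1}$. ∎

### B.2 Properties of the Construction

We first choose a large radius $D$, depending on $f$ and $\Gamma$. We then choose $\theta$ small, and finally $d$ large. In this appendix, $O(\theta)$ hides constants that depend only on $f,\Gamma,D$. Put
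$$\theta_0=\theta/(6\Gamma),\qquad C_0=1-\inf_y\langle\nabla f(y),y\rangle .$$
Let $u_k\in\mathbb R^{d_0}$ have entry $1$ at $b_k$, entries $1/\Gamma$ at the decoys of link $k$, and zeros elsewhere. These vectors are orthogonal and have norm $\sqrt2$.

**Lemma B.1.** *For small $\theta$, the function $F_1$ is $4\Gamma$-Lipschitz, $F_1(0)=f(0)$, and $F_1\ge\inf f$. For almost every $x$,*
$$\big(\langle\nabla F_1(x),u_k\rangle\big)_{k\le T}=\nabla f(b)+O(\theta).$$
*For almost every $x\in B(0,2D)$, we have $\langle\nabla F_1(x),x\rangle\ge-C_0$.*

*Proof.* The claims about values follow from (1) and $P(0)=0$. Write
$$\tilde b_k=b_k+\sum_\ell\chi_\ell(\phi_k)(P_{k,\ell}-b_k).$$
Here $P_{k,\ell}-b_k=O(\theta)$, and the Lipschitz constant of $\chi_\ell(\phi_k)$ is bounded independently of $\theta$. Hence $F_1$ is Lipschitz. Since $\tilde b$ and $\hat b$ are both $b+O(\theta)$, almost everywhere
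$$\nabla F_1=\sum_k\partial_kf(\hat b)\,\xi_k+O(\theta),\qquad\xi_k=\sum_\ell\chi_\ell(\phi_k)\nabla P_{k,\ell}.\tag{2}$$

By Lemma 3.2, $\nabla P_{k,\ell}$ is the gradient of one input, which is either a reading or $b_k$. That input is a linear function whose value at $x$ is $b_k+O(\theta)$. Therefore $\xi_k$ is supported on link $k$, and
$$\langle\xi_k,u_k\rangle=1,\qquad\langle\xi_k,x\rangle=\hat b_k+O(\theta),\qquad\|\nabla P_{k,\ell}\|\le\Gamma2^{-\ell}.$$
The first two identities give both claims about inner products.

It remains to bound the norm of (2). If $\phi_k\ge\Gamma$, then only level $\Lambda$ is active, so $\|\xi_k\|\le1$. Suppose some index has $\phi_k<\Gamma$, and take the first one. Then $|\hat b_j|<\zeta$ for $j\ge k$, so (C1) gives $\partial_jf(\hat b)=0$ for all $j>k$. Every active level of link $k$ satisfies $|\partial_kf(\hat b)|\le\phi_k<2^{\ell+1}$. Hence $|\partial_kf(\hat b)|\,\|\xi_k\|\le2\Gamma$.

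The $\xi_j$ have disjoint supports, so the sum in (2) has norm at most $\|\nabla f(\hat b)\|+2\Gamma\le3\Gamma$. ∎

Let $x_{\le J}$ denote $x$ with all coordinates after the $J$-th set to zero. Define the $H$-Lipschitz function
$$h_k(x)=1+|\partial_kf(\hat b_1,\dots,\hat b_{k-1},0,\dots,0)| .$$

**Lemma B.2.** *Let $0\le J<d_0$, and let coordinate $J+1$ belong to link $k$. Suppose $|x_i|\le\theta_0$ for all $i>J$. Set*
$$J'=\min\{k(W+1),\ J+\lfloor8h_k(x)^2\rfloor\}.\tag{3}$$
*For small $\theta$, we have $F_1(y)=F_1(y_{\le J'})$ for all $y\in B(x,2\theta_0)$.*

*Proof.* At both $y$ and $y_{\le J'}$, every coordinate after the $J$-th has magnitude at most $\theta/(2\Gamma)$. Thus $\hat b_j=0$ and $|\tilde b_j|\le\zeta$ for all $j\ge k$. The two points therefore have the same $\hat b$, the same $\phi_1,\dots,\phi_T$, and the same $\tilde b_1,\dots,\tilde b_{k-1}$. By (C1), it suffices to show that they have the same $P_{k,\ell}$ at each active level.

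We have $\phi_k=h_k(y)-1\le h_k(x)$. An active level therefore satisfies $2^\ell\le2\max\{1,\phi_k\}\le2h_k(x)$. Its group size $n=4^\ell$ obeys $2n\le\lfloor8h_k(x)^2\rfloor$.

If some group of link $k$ lies entirely after coordinate $J$, the first such group ends by coordinate $J+2n$. Its reading and all later inputs have magnitude at most $\theta/2$. By Lemma 3.2(3), $P_{k,\ell}$ is determined by the first $J'$ coordinates.

If there is no such group, then link $k$ ends by coordinate $J+n$. In that case $J'=k(W+1)$, and the conclusion is immediate. ∎

For $U\in\mathbb R^{d\times d_0}$ with orthonormal columns $U_i$, define
$$F_2(x)=\max\big\{F_1(U^\top x),\ f(0)+8\Gamma(\|x\|-D)\big\},\qquad F(x)=\mathbb E_\nu F_2(x+\nu).\tag{4}$$
Here $\nu$ has a smooth symmetric density supported in $B(0,\theta_0)$. The function $F$ is differentiable and $8\Gamma$-Lipschitz. For small $\theta$, it satisfies $F(0)-\inf F\le f(0)-\inf f+1$.

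Write $b(x)$ for the true coordinates of $U^\top x$, and $x^\circ$ for the projection of $x$ onto $B(0,3D)$.

**Lemma B.3.** *For large $D$ and small $\theta$, every $x\in\mathbb R^d$ satisfies*
$$\|\nabla f(b(x^\circ))\|\le4\|\nabla F(x)\|_\rho+\tfrac12 .$$

*Proof.* Let $\mathcal C$ be the set on which the second term of the maximum in (4) is strictly larger. By Lemma B.1, $\mathcal C$ contains all points of norm greater than $2D$. For large $D$, it is disjoint from $B(0,D/2)$.

Let $y$ have a density, mean $x$, and finite variance $V=\mathbb E\|y-x\|^2$. Put $g=\|\mathbb E\nabla F_2(y)\|$ and $q=\mathbb P(y\in\mathcal C)$. We first show that, for large $D$,
$$13\Gamma q\le2g+(1+V)/8.\tag{5}$$

If $\|x\|\le D/4$, Chebyshev's inequality gives $q\le16V/D^2$, which suffices. Otherwise, note that $\langle\nabla F_2(y),y\rangle$ equals $8\Gamma\|y\|$ on $\mathcal C$. By Lemma B.1, it is at least $-C_0$ almost everywhere off $\mathcal C$. Consequently, almost surely,
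$$\langle\nabla F_2(y),x\rangle\ge8\Gamma\|x\|\,\mathbf 1\{y\in\mathcal C\}-C_0-16\Gamma\|y-x\| .$$
Taking expectations and dividing by $\|x\|$ gives $8\Gamma q\le g+4(C_0+16\Gamma\sqrt V)/D$. This proves (5).

The linear map $v\mapsto(\langle v,Uu_k\rangle)_{k\le T}$ has norm $\sqrt2$. Almost everywhere off $\mathcal C$, it sends $\nabla F_2(y)$ to $\nabla f(b(y))+O(\theta)$. On $\mathcal C$, the image differs from $\nabla f(b(y))$ by at most $(8\sqrt2+1)\Gamma\le13\Gamma$. The map $b(\cdot)$ is linear and 1-Lipschitz, so (C4) and (5) give
$$\begin{aligned}\|\nabla f(b(x))\|&\le\sqrt2g+13\Gamma q+\rho V+\tfrac18+O(\theta)\\&\le4(g+\rho V)+\tfrac14+O(\theta).\end{aligned}$$

If $\|x\|>3D$, then $1-q\le V/D^2$. For large $D$, (5) then gives $\Gamma\le g+V+1/8$. Since $\|\nabla f\|\le\Gamma$, the last displayed bound holds for $\|\nabla f(b(x^\circ))\|$ in all cases.

Finally, let $y'$ be any random vector with mean $x$ and finite variance. Apply the bound to $y=y'+\nu$, with $\nu$ independent of $y'$. Then $g=\|\mathbb E\nabla F(y')\|$ and $V\le\mathbb E\|y'-x\|^2+\theta_0^2$. Take the infimum over $y'$. ∎

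### B.3 Proof of Theorem 3.3

**A simulated run.** Draw $U$ uniformly at random, and write $x_{N+1}=\hat x$. We run the algorithm against a simulated oracle with a counter $J_0=0$.

At time $t$, if $J_{t-1}<d_0$, let $k_t$ be the link containing coordinate $J_{t-1}+1$. Define $J_t$ by (3), with $J=J_{t-1}$ and $x=U^\top x_t^\circ$. Once the counter reaches $d_0$, it stays there. Answer the query using (4), with $F_1(\cdot)$ replaced by $F_1((\cdot)_{\le J_t})$.

The number $J_t$ depends only on $x_t$ and the first $J_{t-1}$ columns of $U$. The answer uses only the first $J_t$ columns. We may therefore draw the columns as they are needed. When $x_t$ is chosen, each $U_i$ with $i>J_{t-1}$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality and a union bound, the event
$$\mathcal E=\big\{|\langle U_i,x_t^\circ\rangle|\le\theta_0\ \text{ for all }t\le N+1\text{ and }i>J_{t-1}\big\}$$
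fails with probability at most $9D^2(N+1)d_0/(\theta_0^2(d-d_0))$. This is at most $0.01$ for large $d$. Fix a $U$ for which $\mathcal E$ has probability at least $0.99$ over the algorithm's randomness.

On $\mathcal E$, the simulated and true objectives agree on $B(x_t,\theta_0)$ at every step. For $\|x_t\|\le3D$ this follows from Lemma B.2. For $\|x_t\|>3D$, both objectives are the mollified cone there. By induction, the simulated run is the true run.

**The cost of a link.** Work on $\mathcal E$, and consider any $t\le N+1$ with $J_{t-1}<d_0$. Put $b=b(x_t^\circ)$. Then $|b_T|\le\theta_0$, so $\|\nabla f(b)\|\ge1$ by (C2). Lemma B.3 gives
$$1\le\|\nabla f(b)\|\le8\|\nabla F(x_t)\|_\rho .$$
For such $t\le N$, we also have $\hat b_j=0$ for $j\ge k_t$. Hence
$$a_t:=h_{k_t}(U^\top x_t^\circ)\le1+\|\nabla f(b)\|+O(\theta)\le24\|\nabla F(x_t)\|_\rho.\tag{6}$$

Suppose $\|\nabla F(\hat x)\|_\rho<1/8$. Then $J_N=d_0$. The sets $I_k=\{t\le N:k_t=k\}$ are consecutive nonempty intervals. The counter advances by $W+1$ during each of them, so
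$$\sum_{t\in I_k}a_t^2\ge W/8\qquad(k=1,\dots,T).\tag{7}$$
Together with (6), this gives $S_2\gtrsim TW$. Together with $a_t\le1+\sup\|\nabla f\|_\infty$, it gives the bound on $N$.

**The first moment.** Let $A_k=\sum_{t\in I_k}a_t$ and $Q_k=\sum_{t\in I_k}\|x_t-x_{t-1}\|^2$. By (6) and Markov's inequality, more than $T/2$ indices satisfy both
$$A_k\le A:=96S_1/T\qquad\text{and}\qquad Q_k\le4Q/T .$$
Choose one with $k\ge2$. At the query just before $I_k$, we have $\hat b_{k-1}=0$, so $h_k=1$ there by (C1).

Now use $a^{3/2}-a'^{3/2}\le\frac32a^{1/2}(a-a')$, the $H$-Lipschitz continuity of $x\mapsto h_k(U^\top x^\circ)$, and Cauchy–Schwarz. They give
$$\max_{t\in I_k}a_t^{3/2}\le1+\tfrac32H\sqrt{A_kQ_k}\le1+3H\sqrt{AQ/T}.$$
By (7), the left side is at least $(W/(8A))^{3/2}$. Hence either $A\ge W/16$, or $A^4\gtrsim W^3T/(H^2Q)$. Substituting $A=96S_1/T$ and $W=\Gamma^2$ completes the proof. ∎

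## C Proofs in Section 4

### C.1 Proof of Lemma 4.1

**Construction.** Order the coordinates $y_{m,i}$, for $1\le m\le M$ and $0\le i\le K$, lexicographically. Define *positions*
$$\pi_{m,i}=\begin{cases}y_{m,i},&i\in\{0,K\},\\ \sqrt K\,y_{m,i},&0<i<K.\end{cases}$$
Write $a_m=\pi_{m,0}$ and $a_m'=\pi_{m,K}$, and set $a_0'=1$. Define a linear map $A$ by
$$(Ay)_{m,i}=\sqrt K(\pi_{m,i}-\pi_{m,i-1}),\qquad1\le i\le K.$$
We use three facts:

- $\|A\|\le2K$.
- By Cauchy–Schwarz, any two positions in block $m$ differ by at most $\|(Ay)_m\|$.
- A block whose positions have magnitude at most $s$ has norm at most $\sqrt3s$.

Fix smooth nondecreasing functions $\Theta$ and $\Phi$. Let $\Theta=0$ on $(-\infty,1/2]$ and $\Theta=1$ on $[1,\infty)$. Let $\Phi\ge0$ have a compactly supported derivative, with $\Phi'\ge1$ on $[-1,2]$. With $R=K^3$, set
$$E(v)=R\sqrt{R^2+\|v\|^2},\qquad\varphi(y)=\sum_{m=1}^M\Big[\int_0^{-a_m}\Theta(s)\,ds-\Theta(a_{m-1}')\Phi(a_m)\Big].$$
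For a small $\zeta\in(0,1/2)$, define
$$f_0(y)=E(Ay)+\varphi(y),\qquad f(y)=3E\big(\mathrm{st}_{2K\zeta}(Ay)\big)+3\varphi(y).$$

**Derivative bounds.** The first three derivatives of $E$ have norms at most $R$, $1$ and $O(1/R)$. The summands of $\varphi$ involve disjoint sets of coordinates, and their first three derivatives are bounded by absolute constants. In particular, the third derivative of $f_0$ has norm $O(K^3/R+1)=O(1)$.

The gradient of $\frac12\|\mathrm{st}_\lambda(v)\|^2$ is $\mathrm{st}_\lambda(v)$. Therefore
$$\nabla f(y)=3A^\top\nabla E\big(\mathrm{st}_{2K\zeta}(Ay)\big)+3\nabla\varphi(y).$$
This gives the bounds on $H$, $\|\nabla f\|$ and $\|\nabla f\|_\infty$. It also shows that $\|\nabla f-3\nabla f_0\|\le1/16$ everywhere, for small $\zeta$. Taylor's theorem applied to $\nabla f_0$ now gives (C4), with an absolute constant $\rho$.

The initial gap is $O(M)$ because $E\ge E(0)$, $\varphi(0)\le0$, and $\varphi\ge-M\sup\Phi$.

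**Property (C1).** Suppose all coordinates from the $k$-th onward have magnitude at most $\zeta$. Any entry of $Ay$ that involves a coordinate after the $k$-th has magnitude at most $2K\zeta$, so it is thresholded to zero. Any summand of $\varphi$ involving such a coordinate also vanishes. The same is true after those coordinates are set to zero.

**Property (C3).** The term involving $E$ and the integrals in $\varphi$ contribute nonnegatively to $\langle\nabla f(y),y\rangle$. The remaining contributions are bounded, since $\Theta'$ and $\Phi'$ have compact support.

**Property (C2).** Since $3/\sqrt6-1/16>1$, it suffices to show $\|\nabla f_0(y)\|\ge1/\sqrt6$ when $a_M'<1$. Note that every partial derivative of $\varphi$ is nonpositive.

If $\|Ay\|>1$, let $v\ge0$ be the vector with positions $\max_j\pi_{m,j}-\pi_{m,i}$. Then $Av=-Ay$ and $\|v\|\le\sqrt3\|Ay\|$. Hence
$$\|\nabla f_0(y)\|\ge\frac{-\langle\nabla f_0(y),v\rangle}{\|v\|}\ge\frac{R\|Ay\|}{\sqrt3\sqrt{R^2+\|Ay\|^2}}\ge\frac1{\sqrt6}.$$

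If $\|Ay\|\le1$, take the first $m$ with $a_m'<1$. Then $\Theta(a_{m-1}')=1$ and $a_m<2$. Let $v$ have all positions equal to $1$ in block $m$ and $0$ elsewhere. Then $Av=0$, $\|v\|\le\sqrt3$, and
$$-\langle\nabla f_0(y),v\rangle\ge\Theta(-a_m)+\Phi'(a_m)\ge1 .$$
Thus $\|\nabla f_0(y)\|\ge1/\sqrt3$. ∎

### C.2 Proof of Theorem 4.2

Let $\Gamma$ be the largest power of two not exceeding $G/(72\epsilon)$. For a large absolute constant $C'$, set
$$M=\lfloor\mu/C'\rfloor,\qquad K=\lfloor\kappa/C'\rfloor,\qquad r=\sqrt{9\rho\epsilon/c}.$$
For $C$ large compared with $C'$, we have $M\ge2$, $K\ge1$ and $\Gamma\ge2$. Since $\kappa^4=G/\epsilon$ and $\sqrt\mu\le G/\epsilon$, the chain of Lemma 4.1 satisfies $\|\nabla f\|\le\Gamma$.

Apply Theorem 3.3 to the rescaled algorithm, and call the resulting function $\tilde F$. Set $F(x)=9\epsilon r\,\tilde F(x/r)$. This function is $G$-Lipschitz. Its initial gap is $O(\epsilon rM)$, which is at most $F^*$ for large $C'$. Moreover,
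$$\|\nabla F(x)\|_c=9\epsilon\,\|\nabla\tilde F(x/r)\|_\rho .$$
A $(c,\epsilon)$-stationary output thus has rescaled measure at most $1/9<1/8$.

The rescaled versions of $S_1$, $S_2$ and $Q$ are $S_1/(9\epsilon)$, $S_2/(9\epsilon)^2$ and $Q/r^2$. The claimed bounds follow from
$$T\asymp\mu\kappa,\qquad\Gamma\asymp G/\epsilon,\qquad H^2/r^2\lesssim cG/\epsilon^2 .$$
For the bound on $N$, take $K=1$ instead. Then $T\asymp\mu$ and $\|\nabla f\|_\infty\lesssim1$. ∎

### C.3 Proof of Corollary 4.3

Let $\epsilon$ be a sufficiently large multiple of $N^{-2/7}$. By Markov's inequality, the output is $(c,\epsilon)$-stationary with probability at least $3/4$. In part 2, we likewise have $Q=O(N^{-3/7})$ with probability at least $3/4$.

Here $\mu\kappa=\Theta(N^{1/2})$. With probability at least $0.49$, Theorem 4.2 therefore gives $S_2=\Omega(N^{1/2})$ and, in part 2,
$$S_1=\Omega\big(\min\{N^{11/14},N^{5/8+3/28}\}\big)=\Omega(N^{41/56}).$$
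Take expectations and divide by $N$. ∎

## D Proofs in Section 5

### D.1 A Descent Inequality

We use Lemma 3.1 of Zhang and Cutkosky (2024). For differentiable Lipschitz $F$ and $s\sim\mathrm{Exp}(1)$, it states that
$$\mathbb E[F(x+s\Delta)-F(x)]=\mathbb E\langle\nabla F(x+s\Delta),\Delta\rangle .$$

**Lemma D.1.** *For any $\alpha,\omega\in(0,1]$, $\eta,\gamma\ge0$ and $t\le n$, Algorithm 1 satisfies*
$$\mathbb E[F(x_t)-\inf F]+\sum_{i=0}^{t-1}\mathbb E\big[\eta\langle u_i,m_i\rangle+\gamma\|v_i\|^2\big]\le F^*+2t(\eta\alpha+\gamma\omega)B^2 .$$

*Proof.* Let $\Psi\ge0$ be the Huber function with $\Psi(0)=0$ whose gradient is the projection onto $B(0,\epsilon)$. It is 1-smooth, so
$$\tfrac\eta\alpha\big(\Psi(m_i)-\Psi(m_{i-1})\big)\le\eta\langle u_{i-1},g_i-m_{i-1}\rangle+\tfrac{\eta\alpha}2\|g_i-m_{i-1}\|^2 .$$
Similarly,
$$\tfrac\gamma{2\omega}\big(\|v_i\|^2-\|v_{i-1}\|^2\big)=\gamma\langle v_{i-1},g_i-v_{i-1}\rangle+\tfrac{\gamma\omega}2\|g_i-v_{i-1}\|^2 .$$
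Take expectations and add $\mathbb E[F(x_i)-F(x_{i-1})]=\mathbb E\langle g_i,\Delta_i\rangle$. The inner products with $g_i$ cancel. Each of $g_i,m_i,v_i$ has second moment at most $B^2$, so each squared norm on the right has mean at most $4B^2$. Summing over $i$ proves the claim. ∎

The SGDM of Zhang and Cutkosky is the case $\eta=0$. For fixed problem constants, their tuning has $\gamma=\Theta(N^{-3/7})$ and $\omega=\Theta(N^{-4/7})$. Lemma D.1 gives
$$\mathbb EQ=2\gamma^2\sum_{i<N}\mathbb E\|v_i\|^2\le2\gamma F^*+4N\gamma^2\omega B^2=O(N^{-3/7}),$$
as claimed after Corollary 4.3.

### D.2 Proof of Theorem 5.1

The parameters satisfy $\omega\le1$, $F^*\le n\eta\epsilon^2$, and $(\eta\alpha+\gamma\omega)B^2=2\eta\epsilon^2$. Since $\langle u_t,m_t\rangle\ge0$, Lemma D.1 gives
$$\mathbb E[F(x_t)-\inf F]\le5n\eta\epsilon^2,\qquad\sum_{t<n}\mathbb E\langle u_t,m_t\rangle\le5n\epsilon^2,\qquad V^2:=\sum_{t<n}\mathbb E\|v_t\|^2\le5n\kappa\epsilon^2.\tag{8}$$
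Let $w=\lceil1/\omega\rceil$. Using $L\eta=\alpha\kappa^2$ and $\alpha\kappa^3\le1$, we obtain
$$\alpha w\le2/\kappa,\qquad L\eta w\le2\kappa,\qquad L\eta\sqrt w\le\sqrt2.\tag{9}$$

We certify $x_t$ with the symmetric window $x_{t-w},\dots,x_{t+w}$, on which the trajectory is nearly a straight line. Let $I=\{w+1,\dots,n-w-1\}$. For a random sequence $a$, write
$$[a_t]=\Big(\sum_{t\in I}\mathbb E\|a_t\|^2\Big)^{1/2}.$$
This quantity satisfies the triangle inequality.

**The slow buffer changes slowly.** Let $\bar v_0=0$ and $\bar v_t=(1-\alpha)\bar v_{t-1}+\alpha v_{t-1}$. Induction gives
$$m_t=\kappa^{-1}v_t+(1-\kappa^{-1})\bar v_t .$$
By Young's convolution inequality, $\sum_{t<n}\mathbb E\|\bar v_t\|^2\le V^2$. It follows that $\sum_{t<n}\mathbb E\|m_t\|^2\le V^2$ and $\sum_{t\le n}\mathbb E\|\Delta_t\|^2\le4\eta^2V^2$.

Also $\bar v_t-\bar v_{t-1}=\alpha(v_{t-1}-\bar v_{t-1})$. Hence, for $|j|\le w$,
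$$[u_{t+j}-u_t]\le[m_{t+j}-m_t]\le(2/\kappa+2\alpha w)V\le6V/\kappa .$$

**The window is nearly straight.** Put $e_{t,j}=x_{t+j}-x_t+j\eta u_t$. Up to sign, this is a sum of $|j|$ consecutive terms of the form
$$s_i\Delta_i+\eta u_t=(s_i-1)\Delta_i-\gamma v_{i-1}-\eta(u_{i-1}-u_t).$$
The terms $(s_i-1)\Delta_i$ are martingale differences with second moments $\mathbb E\|\Delta_i\|^2$. By (9), for $|j|\le w$,
$$L\,[e_{t,j}]\le L\big(2\eta\sqrt w+\gamma w+6\eta w/\kappa\big)V\le17V.\tag{10}$$

**The average gradient is small.** Let $\bar\nabla_t=\frac1{2w+1}\sum_{|j|\le w}\nabla F(x_{t+j})$. The identity $g_i=v_{i-1}+(v_i-v_{i-1})/\omega$ gives
$$\frac1{2w+1}\sum_{|j|\le w}g_{t+j}=\frac1{2w+1}\sum_{|j|\le w}v_{t+j-1}+\frac{v_{t+w}-v_{t-w-1}}{\omega(2w+1)}.$$
The average oracle error over the window has second moment at most $\sigma^2/(2w+1)\le\kappa\epsilon^2$. Therefore
$$[\bar\nabla_t]\le2V+\sqrt{n\kappa}\,\epsilon.\tag{11}$$

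**The iterates.** For each realization of the run and each $t\in I$, apply Lemma 2.3(1) with $j$ uniform on $\{-w,\dots,w\}$ and
$$y=x_{t+j},\qquad p=-j\eta u_t,\qquad e=e_{t,j}.$$
Then $\mathbb E_jp=0$ and $c\|p\|^2\le(\alpha w)^2\epsilon\le4\epsilon$. By (8), (10) and (11),
$$\big[\|\nabla F(x_t)\|_c\big]\le70V+\sqrt{n\kappa}\,\epsilon+8\sqrt n\,\epsilon\lesssim\sqrt{n\kappa}\,\epsilon .$$
At most $2w+1$ iterates lie outside $I$. By Lemma 2.3(2), (8) and (9), their total contribution is $O(wLn\eta\epsilon^2)=O(n\kappa\epsilon^2)$. This proves the bound for the iterates.

**The output.** Let $t$ be the sampled index. Since $t\ge1/\alpha$, the averaging weights are
$$p_{t,i}=\alpha(1-\alpha)^{t-i}/Z_t,\qquad Z_t=1-(1-\alpha)^t\ge1/2.$$
Define
$$\Sigma_t=\sum_{i=1}^tp_{t,i}\|x_i-x_t\|^2,\qquad\Xi_t=\sum_{i=1}^t\alpha(1-\alpha)^{t-i}\big(g_i-\nabla F(x_i)\big).$$
The distribution with weights $p_{t,i}$ has mean $\bar x$ and variance at most $\Sigma_t$. Hence
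$$\|\nabla F(\bar x)\|_c\le Y+2\|\Xi_t\|,\qquad Y:=2\|m_t\|+c\Sigma_t,\qquad\mathbb E\|\Xi_t\|^2\le\alpha\sigma^2\le\epsilon^2.\tag{12}$$

Since $\|m_t\|\le\epsilon+\langle u_t,m_t\rangle/\epsilon$, (8) gives $\mathbb E\|m_t\|\le12\epsilon$ at the sampled index. Next, $\sum_{t=j+1}^n\|x_t-x_{t-j}\|^2\le j^2Q$ for every $j$. Therefore
$$\sum_{t=n/2}^{n-1}\Sigma_t\le2Q\sum_{j\ge0}\alpha(1-\alpha)^jj^2\le\frac{4Q}{\alpha^2}.$$
Moreover, $\mathbb EQ\le4n\eta^2\epsilon^2+4\gamma^2V^2\le24n\eta^2\epsilon^2$. Thus $c\,\mathbb E\Sigma_t\le192\epsilon$ at the sampled index, and $\mathbb EY\le216\epsilon$. With (12), this proves the bound for the output. ∎

### D.3 Proof of Corollary 5.2

**Lower bounds.** If the output succeeds with probability at least $1/2$, the conclusions of Theorem 4.2 hold with probability at least $0.49$. This gives $N\gtrsim G^2\mu/\epsilon^2$ and $N\tau^2\gtrsim G^2\mu\kappa$. Exact gradients form an admissible stochastic oracle, so these bounds hold for every $\sigma$.

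If only $\mathbb ES_2/N\le\epsilon^2$ is required, return a uniformly random query. By Markov's inequality, it is $(c,2\epsilon)$-stationary with probability at least $3/4$. Theorem 4.2 at accuracy $2\epsilon$ then gives $N\epsilon^2\gtrsim G^2\mu\kappa$.

**Upper bounds.** Run Algorithm 1 at accuracy $\epsilon_1=\epsilon/C_1$, for a large absolute constant $C_1$. The quantity $Y$ in (12) can be computed from the run. Accept the run if $Y\le864\epsilon_1$, which happens with probability at least $3/4$. Otherwise restart from $x_0$.

After acceptance, spend all remaining queries at $\bar x$ and return it. If the budget runs out first, return $x_0$. By (12), for large $C_1$,
$$\mathbb E\big[\|\nabla F(\bar x)\|_c^2\mid\text{accepted}\big]\le2(864\epsilon_1)^2+\tfrac{32}3\epsilon_1^2\le\epsilon^2/8 .$$

The runs are independent, and their expected number is at most $4/3$. Theorem 5.1 therefore gives
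$$\mathbb ES_2\le O(G^2\mu\kappa)+N\epsilon^2/8 .$$
Take $N$ to be a large multiple of $G^2\mu/\epsilon^2+G^2\mu\kappa/\tau^2$. Then $\mathbb ES_2\le N\tau^2$. The first run fits within the budget, so the output succeeds with probability at least $\frac34\cdot\frac78>\frac12$. Setting $\tau=\epsilon$ gives the last claim. ∎
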